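\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\Nat}[1]{\mathbb{N}_{#1}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GF}{\mathrm{GF}}
\DeclareMathOperator{\cl}{cl}
\allowdisplaybreaks

\begin{document}
\title{Constant-Rate Reed--Muller Codes Keep the MDS-PIR Capacity Under Random Node Failures up to the Erasure Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lin, Kumar, Rosnes, and Graell i Amat used code automorphisms to show that cyclic and Reed--Muller (RM) storage codes achieve the maximum distance separable (MDS) private information retrieval (PIR) capacity with noncolluding nodes. Node failures destroy this symmetry, and we ask whether the capacity survives them. Consider a long $[n,k]$ RM code over a fixed field, with rate bounded away from $0$ and $1$. Let the nodes fail in uniformly random order, the failures being known to the user. We prove that, with high probability, the surviving code is \emph{exactly} MDS-PIR capacity-achieving at every step until only $(1+o(1))k$ nodes remain. This determines the PIR capacity of the degraded system for every number of files. The result follows from a theorem on doubly transitive codes whose low-order generalized Hamming weights, and those of the dual, satisfy a growth condition. The conclusion is false for cyclic codes in general.
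\end{abstract}

\section{Introduction}

In private information retrieval (PIR), introduced by Chor \emph{et al.}~\cite{Chor}, a user downloads one of $f$ files from a distributed storage system (DSS) while hiding its index from each storage node. The largest achievable ratio of file size to download size is the PIR capacity. For noncolluding nodes, it was found by Sun and Jafar for replicated data~\cite{SJ} and by Banawan and Ulukus for maximum distance separable (MDS) codes~\cite{BU}. The latter value is called the MDS-PIR capacity.

Lin, Kumar, Rosnes, and Graell i Amat~\cite{LKRG,KLRG} showed that the MDS-PIR capacity is achievable whenever the storage code has a collection of information sets covering all nodes equally often. A matching converse for these codes was given in~\cite{Limit}. The collections were obtained from code automorphisms, with cyclic codes and Reed--Muller (RM) codes as the main examples. Freij-Hollanti \emph{et al.}~\cite{FH} also used transitive automorphism groups to construct PIR protocols.

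These constructions need every node to be present. When nodes fail, an MDS code is punctured to another MDS code, so the PIR capacity is known for as long as the data exists. A randomly punctured RM code has no symmetry that one could rely on. It is therefore natural to ask \emph{how many node failures an MDS-PIR capacity-achieving code can suffer before it ceases to be one}.

In this paper, we answer this question to first order for random failures and RM codes over a fixed field, with rate bounded away from $0$ and $1$. With probability at least $1-1/n$, the surviving code is MDS-PIR capacity-achieving at all times at which at least
\[
 k+O\Bigl(n\sqrt{\ln\ln n/\ln n}\Bigr)
\]
nodes are left (Corollary~\ref{cor:RM}). No code of dimension $k$ retains the data on fewer than $k$ nodes, so the leading term is optimal. The underlying Theorem~\ref{thm:main} applies to doubly transitive codes of such rates, under a condition on the low-order generalized Hamming weights of the code and its dual. Two examples show that the automorphism condition of~\cite{LKRG} does not suffice.

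The closest result in coding theory is that RM codes achieve capacity on erasure channels, due to Kudekar \emph{et al.}~\cite{Kud}. Pfister, Sprumont, and Z\'emor~\cite{PSZ} used generalized Hamming weights to pass from bit to block erasure thresholds, and finite-length scaling is studied in~\cite{Scaling}. These works concern the existence of \emph{one} information set among the survivors. By subsampling the survivors, one can deduce from them a PIR rate within $o(1)$ of the MDS-PIR capacity. Our exact statement needs a rank inequality, with no error term, for every subset of the survivors.

This system of inequalities is known as uniform density for matroids~\cite{DM} and as semistability for codes~\cite{Ran}. Karger~\cite{Karger} showed that random sampling approximately preserves base packings in any matroid, provided that the sample is large enough to hold logarithmically many disjoint bases. Exact packing and covering results are known for random subgraphs of the complete graph~\cite{GPS}. Our sample may have only $(1+o(1))k$ elements. The main new step is to show that an approximate version of the inequalities leaves few candidates for a violation of the exact version (Lemma~\ref{lem:count}). Fresh randomness then eliminates these candidates (Lemma~\ref{lem:middle}).

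Notation: We write $\Nat{a}=\{1,\ldots,a\}$ and use calligraphic letters for sets and codes. An $[n,k]$ code $\C$ is a $k$-dimensional subspace of $\GF(q)^n$. Its rate is $\rho=k/n$, its dual is $\C^\perp$, and its restriction to the coordinates in $\set S$ is $\C|_{\set S}$.

\section{Preliminaries and System Model}

\subsection{Definitions}

Fix a generator matrix of $\C$, and let $r(\T)$ be the rank of the columns indexed by $\T\subseteq\Nat n$. The function $r$ is submodular. An \emph{information set} is a set of size $k$ and rank $k$. The \emph{closure} of $\T$ is $\cl(\T)=\{j: r(\T\cup\{j\})=r(\T)\}$, and a \emph{flat} is a set equal to its closure.

\begin{definition}[\cite{Wei}]
The support of a subcode is the set of coordinates on which it is not identically zero. The \emph{generalized Hamming weight} $d_s^{\C}$ is the least support size of an $s$-dimensional subcode of $\C$.
\end{definition}

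The subcode of $\C$ vanishing on $\T$ has dimension $k-r(\T)$ and support $\Nat n\setminus\cl(\T)$. The subcode of $\C^\perp$ supported inside $\T$ has dimension $|\T|-r(\T)$.

\begin{definition}
An automorphism of $\C$ is a permutation of the coordinates that preserves $\C$. The code is \emph{doubly transitive} if any ordered pair of distinct coordinates can be mapped to any other by an automorphism.
\end{definition}

\begin{definition}[\cite{LKRG}]
A \emph{PIR achievable rate matrix} $\bm\Lambda_{\kappa,\nu}$ of an $[n,k]$ code is a binary $\nu\times n$ matrix with $\kappa$ ones in each column, in which the support of each row contains an information set. The code is \emph{MDS-PIR capacity-achieving} if it has such a matrix with $\kappa/\nu=k/n$.
\end{definition}

\subsection{System Model}

There are $f$ independent, uniformly distributed files, each a $\beta\times k$ matrix over $\GF(q)$. Every row is encoded with $\C$, and node $j$ holds coordinate $j$ of all the resulting codewords. The nodes fail one at a time in uniformly random order, and $\set S_N$ denotes the set of the last $N$ survivors. The user knows which nodes have failed. Nothing is repaired or re-encoded, so the storage code at that time is $\C|_{\set S_N}$.

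\subsection{Privacy Model}

We use the model of~\cite{Limit}. The user sends each surviving node a query that is independent of the files. The node responds with a function of the query and its stored symbols. For each single node, the query, the response, and the files must be jointly independent of the requested index. The requested file must be determined by all queries and responses together. The PIR rate is $\beta k$ divided by the number of downloaded symbols, and the PIR capacity is its supremum over all protocols and all $\beta$.

The PIR capacity of an $[N,k]$ MDS-PIR capacity-achieving code with $N>k$ equals
\begin{equation}\label{eq:cap}
 \mathsf C_f^{[N,k]}=\frac{1-k/N}{1-(k/N)^f}.
\end{equation}
Achievability is~\cite[Cor.~1]{LKRG}, and the converse is~\cite[Th.~4]{Limit}.

\section{MDS-PIR Capacity After Node Failures}

\subsection{Good Sets of Survivors}

\begin{definition}
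A set $\set S\subseteq\Nat n$ is \emph{good} if $\C|_{\set S}$ has dimension $k$ and is MDS-PIR capacity-achieving.
\end{definition}

Edmonds' theorem~\cite{Edm} states that a finite family of vectors can be partitioned into $N$ linearly independent subfamilies if and only if every subfamily has size at most $N$ times its rank. The next lemma is a translation of this classical fact.

\begin{lemma}\label{lem:good}
A set $\set S$ of size $N\geq1$ is good if and only if
\begin{equation}\label{eq:dense}
 r(\T)\geq \frac kN|\T|,\qquad\forall\,\T\subseteq\set S.
\end{equation}
\end{lemma}
\begin{IEEEproof}
If $\set S$ is good, its matrix has $\kappa N=\nu k$ ones, so the support of each row is an information set. Counting the ones in the columns $\T$ gives $\kappa|\T|\leq\nu\, r(\T)$.

Conversely, assume \eqref{eq:dense} and take $k$ copies of each generator column indexed by $\set S$. By Edmonds' theorem, these $kN$ vectors split into $N$ independent subfamilies. Each must have exactly $k$ members and hence gives an information set. These sets form the rows of a matrix $\bm\Lambda_{k,N}$.
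\end{IEEEproof}

When $r(\set S)=k$, passing to complements shows that \eqref{eq:dense} is the condition $d_s\geq Ns/k$ of~\cite[Conj.~1]{LKRG} for $\C|_{\set S}$. The following codes satisfy the automorphism condition of~\cite[Th.~3]{LKRG}, but do not withstand failures.

\begin{example}\label{ex:sum}
Take the direct sum of two copies of an RM code. Simultaneous translations of the halves, together with their exchange, generate a sharply transitive group of automorphisms. If $N$ is odd, one half contains more than $N/2$ survivors, and these have rank at most $k/2$. Thus, no set of odd size is good. In particular, the property is lost at the first failure.
\end{example}

\begin{example}\label{ex:cyclic}
Let $q\equiv1\pmod 3$ be large, and write each word of a cyclic Reed--Solomon code of length $q-1$ and rate $2/3$ twice. This gives a cyclic $[n,n/3]$ code. Let $N=n/2$. With high probability, $(1/8+o(1))n$ Reed--Solomon symbols survive twice and $(1/4+o(1))n$ survive once. The data is intact, since $3/8>1/3$. However, every information set uses at least $(5/24-o(1))n$ of the symbols that survive once, which forces $\kappa/\nu\geq5/6-o(1)$. As $f\to\infty$, the rate of the protocol in~\cite{LKRG} tends to $(\nu-\kappa)k/(\kappa N)\leq2/15+o(1)$, whereas \eqref{eq:cap} tends to $1/3$.
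\end{example}

\subsection{Main Theorem}

\begin{theorem}\label{thm:main}
For every $\delta\in(0,1/2]$ there are constants $K$ and $n_0$ with the following property. Let $\C$ be a doubly transitive $[n,k]$ code over any finite field, with $n\geq n_0$ and $\delta\leq k/n\leq1-\delta$. Suppose that, for some $L\geq\ln^3n$,
\begin{equation}\label{eq:GHW}
 \min\bigl\{d_s^{\C},d_s^{\C^\perp}\bigr\}\geq s\ln^3n,\qquad 1\leq s\leq n/L.
\end{equation}
Then, with probability at least $1-1/n$, the sets $\set S_N$ are good simultaneously for all
\[
 k+Kn\frac{\ln L}{\ln n}\leq N\leq n.
\]
In that event, the PIR capacity of the system with surviving nodes $\set S_N$ is $\mathsf C_f^{[N,k]}$ for all these $N$ and all $f$.
\end{theorem}

The rest of this section proves the theorem. A random set is \emph{$u$-biased} if it contains each element independently with probability $u$. Besides the Margulis--Russo formula and the Efron--Stein inequality, we use four standard facts.

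\begin{enumerate}
\item \emph{Sharp thresholds}~\cite[Th.~2.1]{FK}. Consider an increasing family of subsets of a $t$-set that is invariant under a transitive group, and let $0<\xi<1/2$. The values of $u$ for which its $u$-biased probability lies in $(\xi,1-\xi)$ form an interval of length at most $c_1\ln(1/\xi)/\ln t$, where $c_1$ is an absolute constant.

\item \emph{Hypercontractivity}~\cite[Ch.~10]{OD}. Let $\set A,\set A'$ be $u$-biased, with $\min\{u,1-u\}\geq\lambda>0$. Suppose that the pairs of membership indicators are independent across elements and have correlation $\sigma\geq0$. If $0<a<1$ and $\sigma\leq\frac{1-a}{1+a}\lambda^a$, then every family $\mathfrak P$ satisfies
\begin{equation}\label{eq:hyper}
 \Pr(\set A\in\mathfrak P,\ \set A'\in\mathfrak P)\leq\Pr(\set A\in\mathfrak P)^{1+a}.
\end{equation}
This is the general hypercontractivity theorem for the norms $2/(1+a)$ and $2$, applied to the indicator of $\mathfrak P$ with noise parameter $\sqrt\sigma$.

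\item \emph{Sauer's lemma}~\cite{Sauer}. A family \emph{shatters} $\set W$ if every subset of $\set W$ is the intersection of $\set W$ with a member. A family of subsets of $\Nat n$ that shatters no set of size greater than $V$ has at most $(n+1)^V$ members.

\item \emph{Bounded differences}~\cite{McD}. Suppose that a function of at most $n$ independent bits changes by at most $1$ when one bit is flipped. Then it exceeds its mean by $t$ or more with probability at most $e^{-2t^2/n}$, and likewise for the lower tail.
\end{enumerate}

Put $K_0=104\max\{c_1,2+\ln(2/\delta)\}$, $K=4K_0/\delta$, and
\[
 \eta=K_0\frac{\ln L}{\ln n},\qquad \xi=L^{-26},\qquad \Gamma=\frac{n}{L^{25}}.
\]
If $\eta>\delta/4$, the range of $N$ in the theorem is empty. We may therefore assume that
\[
 \frac1{\ln n}\leq\eta\leq\frac\delta4,\qquad \ln^3n\leq L\leq n^{1/100}.
\]
In particular, $\Gamma^2/n\geq\sqrt n$. Throughout, $n$ is sufficiently large in terms of $\delta$. A probability is \emph{negligible} if it is at most $e^{-c\ln^2n}$, where $c>0$ depends only on $\delta$. It remains negligible when multiplied by a fixed power of $n$.

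Give the coordinates independent uniform labels $\tau_j\in[0,1]$, and let $\U_p=\{j:\tau_j\leq p\}$. This set is $p$-biased. Given $\U_p$, and for $u\leq p$, the set $\U_u$ is a $(u/p)$-biased subset of $\U_p$.

Two rank bounds will be used repeatedly. The image of an information set under a uniformly random automorphism contains each coordinate with probability $\rho$, and meets $\T$ in at most $r(\T)$ coordinates. Hence,
\begin{equation}\label{eq:full}
 r(\T)\geq\rho|\T|,\qquad\forall\,\T\subseteq\Nat n.
\end{equation}
Applying \eqref{eq:GHW} to the subcode of $\C^\perp$ supported inside $\T$ gives
\begin{equation}\label{eq:small}
 r(\T)\geq(1-\ln^{-3}n)|\T|\qquad\text{if }|\T|\leq n/L.
\end{equation}

\subsection{An Approximate Rank Condition}

Define $h(u)=\Pr\bigl(j\notin\cl(\U_u\setminus\{j\})\bigr)$. This nonincreasing function does not depend on $j$. The Margulis--Russo formula gives the area identities
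\begin{equation}\label{eq:area}
 \E\,r(\U_p)=n\int_0^ph(u)\,du,\qquad \int_0^1h(u)\,du=\rho.
\end{equation}
The next lemma is the argument of~\cite{Kud}, with our parameters.

\begin{lemma}\label{lem:exit}
We have $h(\rho-\eta)\geq1-\xi$ and $h(\rho+\eta)\leq\xi$.
\end{lemma}
\begin{IEEEproof}
The subsets of $\Nat n\setminus\{j\}$ whose closure contains $j$ form an increasing family. It is invariant under the stabilizer of $j$, which is transitive on $\Nat n\setminus\{j\}$. Thus, $\xi<h<1-\xi$ holds only on an interval of length at most $26c_1\ln L/\ln(n-1)\leq\eta/2$.

If $h(\rho+\eta)>\xi$, then $h\geq1-\xi$ on $[0,\rho+\eta/2)$, and \eqref{eq:area} gives $\rho\geq\rho+\eta/2-\xi$. If $h(\rho-\eta)<1-\xi$, then $h\leq\xi$ on $(\rho-\eta/2,1]$, and $\rho\leq\rho-\eta/2+\xi$. Both contradict $\xi<\eta/2$.
\end{IEEEproof}

We measure the failure of the rank condition by
\[
 \psi_p=\max_{\T\subseteq\U_p}\Bigl\{\frac\rho p|\T|-r(\T)\Bigr\}.
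\]
We need a bound on $\psi_p$ far smaller than $\eta n$. It comes from noise sensitivity, in the spirit of~\cite{BKS}.

\begin{lemma}\label{lem:approx}
If $\rho+2\eta\leq p\leq1$, then $\E\,\psi_p\leq\Gamma$.
\end{lemma}
\begin{IEEEproof}
For $u\leq p$, put
\begin{align*}
 g_{j,u}&=\Pr\bigl(j\notin\cl(\U_u\setminus\{j\})\bigm|\U_p\bigr),\\
 z_j&=\frac1p\int_0^pg_{j,u}\,du.
\end{align*}
Scan $\U_p$ in order of increasing label, and select each coordinate that increases the rank. For $j\in\U_p$, the number $z_j$ is the conditional probability, given $\U_p$, that $j$ is selected. The selected columns are linearly independent, so $\sum_{j\in\T}z_j\leq r(\T)$ for all $\T\subseteq\U_p$. Therefore,
\begin{equation}\label{eq:psi}
 \psi_p\leq\sum_{j=1}^n|z_j-\rho/p|.
\end{equation}
Fix $j$ and write $g_u=g_{j,u}$, so that $\E\,g_u=h(u)$. By \eqref{eq:area} and Lemma~\ref{lem:exit},
\begin{equation}\label{eq:z}
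 \E|z_j-\rho/p|\leq\frac1p\Bigl(\xi+\int_0^p\E|g_u-h(u)|\,du\Bigr).
\end{equation}
For $|u-\rho|\geq\eta$, the integrand is at most $2\min\{h(u),1-h(u)\}\leq2\xi$.

Now let $|u-\rho|<\eta$. For $i\neq j$, let $\mathfrak P_i$ consist of the sets $\set A\subseteq\Nat n\setminus\{i,j\}$ with $j\in\cl(\set A\cup\{i\})\setminus\cl(\set A)$, and put
\[
 V_i=\Pr\bigl(\U_u\setminus\{i,j\}\in\mathfrak P_i\bigm|\U_p\bigr).
\]
By the Margulis--Russo formula and double transitivity, $\E V_i=|h'(u)|/(n-1)$. Changing whether $i$ belongs to $\U_p$ changes $g_u$ by $(u/p)V_i$. The Efron--Stein inequality thus gives $\operatorname{Var}g_u\leq\sum_{i\neq j}\E V_i^2$.

The quantity $\E V_i^2$ is the probability that two copies of $\U_u\setminus\{i,j\}$, conditionally independent given $\U_p$, both lie in $\mathfrak P_i$. Their coordinatewise correlation is
\[
 \sigma=\frac{u/p-u}{1-u}\leq\frac up\leq1-\eta.
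\]
Take $\lambda=\delta/2$ and $a=\eta/(2+\ln(2/\delta))$. Then
\[
 \frac{1-a}{1+a}\lambda^a\geq(1-2a)\Bigl(1-a\ln\frac1\lambda\Bigr)\geq1-\eta,
\]
so \eqref{eq:hyper} yields $\operatorname{Var}g_u\leq(n-1)^{-a}|h'(u)|^{1+a}$. By the choice of $K_0$, we have $(n-1)^{-a/2}\leq n^{-a/4}\leq\xi$. It follows that
\[
 \E|g_u-h(u)|\leq\xi\bigl(1+|h'(u)|\bigr).
\]
Since $\int_0^1|h'|\leq1$, the right side of \eqref{eq:z} is at most $5\xi/\delta$. By \eqref{eq:psi}, $\E\,\psi_p\leq5\xi n/\delta\leq\Gamma$.
\end{IEEEproof}

\subsection{Counting Nearly Tight Flats}

Let $\mathfrak F_p$ be the family of flats $\F\subseteq\Nat n$ with
\[
 r(\F)\leq\frac\rho p|\F\cap\U_p|+\Gamma.
\]
This family is determined by $\U_p$. If it were large, some member would fit a random subset of $\U_p$ better than Lemma~\ref{lem:approx} allows.

\begin{lemma}\label{lem:count}
If $\rho+3\eta\leq p\leq1$, then $|\mathfrak F_p|\leq e^{L\Gamma}$ except with negligible probability.
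\end{lemma}
\begin{IEEEproof}
Put $u=p-\eta$ and $\theta=u/p$. Adding or removing one element of $\U_u$ changes $\psi_u$ by at most $\rho/u\leq1$. The same bound holds for $\E[\psi_u\mid\U_p]$ as a function of $\U_p$. By Lemma~\ref{lem:approx} and bounded differences,
\[
 \E[\psi_u\mid\U_p]\leq2\Gamma
\]
except with probability $e^{-2\sqrt n}$. Fix a value of $\U_p$ with this property, and condition on it for the rest of the proof. For every $\T\subseteq\U_p$, even one that depends on $\U_u$, we have $\psi_u\geq(\rho/u)|\T\cap\U_u|-r(\T)$. Hence,
\begin{equation}\label{eq:test}
 \frac\rho u\,\E|\T\cap\U_u|-\E\,r(\T)\leq2\Gamma.
\end{equation}

Call $\F\cap\U_p$ the \emph{trace} of $\F\in\mathfrak F_p$. Applying \eqref{eq:test} to a fixed trace gives
\[
 r(\F\cap\U_p)\geq\frac\rho p|\F\cap\U_p|-2\Gamma\geq r(\F)-3\Gamma.
\]
So $\F$ is the closure of its trace together with at most $3\Gamma$ further coordinates. Each trace therefore comes from at most $(n+1)^{3\Gamma}$ members of $\mathfrak F_p$.

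Suppose that the traces shatter $\set W\subseteq\U_p$. Choose a trace $\T$, as a function of $\U_u\cap\set W$ alone, such that $\T\cap\set W=\U_u\cap\set W$. Since $\U_u\setminus\set W$ is independent of $\T$,
\begin{align*}
 \E|\T\cap\U_u|&=\theta|\set W|+\theta\,\E|\T\setminus\set W|\\
 &=\theta\,\E|\T|+\theta(1-\theta)|\set W|.
\end{align*}
Every trace satisfies $r(\T)\leq(\rho/p)|\T|+\Gamma$. Substituting in \eqref{eq:test}, we obtain
\[
 3\Gamma\geq\frac\rho p(1-\theta)|\set W|\geq\delta\eta|\set W|.
\]
Sauer's lemma now gives
\[
 \ln|\mathfrak F_p|\leq3\Gamma\Bigl(1+\frac1{\delta\eta}\Bigr)\ln(n+1)\leq\Gamma\ln^3n\leq L\Gamma,
\]
as claimed.
\end{IEEEproof}

\subsection{Flats of Intermediate Rank}

We next treat the flats with
\begin{equation}\label{eq:mid}
 n/L^4\leq r(\F)\leq k-n/L^4.
\end{equation}
Before any node fails, they satisfy \eqref{eq:full} with room to spare.

\begin{lemma}\label{lem:margin}
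If $\F$ satisfies \eqref{eq:mid}, then $r(\F)-\rho|\F|\geq n/L^{11}$.
\end{lemma}
\begin{IEEEproof}
The function $\phi(\set A)=r(\set A)-\rho|\set A|$ is submodular, invariant under automorphisms, and nonnegative by \eqref{eq:full}. Consequently, $\phi(\set A\cap\set B)\leq\phi(\set A)+\phi(\set B)$.

Put $\alpha=|\F|/n$. If $\alpha<1/(2L^4)$, then $\phi(\F)\geq n/(2L^4)$ and we are done. Otherwise, by \eqref{eq:full},
\[
 \frac1{2L^4}\leq\alpha\leq\frac{r(\F)}k\leq1-\frac1{L^4}.
\]
Let $t$ be the least positive integer with $\alpha^t\leq1/(2L)$. Then $t\leq L^5$ and $\alpha^t\geq1/(4L^5)$.

Let $\set A$ be the intersection of the images of $\F$ under $t$ independent uniformly random automorphisms. Its expected size is $\alpha^tn>4$. By double transitivity, two distinct coordinates both lie in $\set A$ with probability at most $\alpha^{2t}$. Thus, $\operatorname{Var}|\set A|\leq\alpha^tn$. By Chebyshev's inequality, some outcome has $\frac12\alpha^tn\leq|\set A|\leq\frac32\alpha^tn\leq n/L$. For this outcome, \eqref{eq:small} gives
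\[
 t\,\phi(\F)\geq\phi(\set A)\geq\frac\delta2|\set A|\geq\frac{\delta n}{16L^5}.
\]
Hence, $\phi(\F)\geq\delta n/(16L^{10})\geq n/L^{11}$.
\end{IEEEproof}

We transfer this slack to the survivors by a two-sample argument of the kind used by Vapnik and Chervonenkis~\cite{VC}.

\begin{lemma}\label{lem:middle}
Let $\rho+4\eta\leq p\leq1$. Except with negligible probability, every flat satisfying \eqref{eq:mid} has $r(\F)>(\rho/p)|\F\cap\U_p|$.
\end{lemma}
\begin{IEEEproof}
Put $u=p-\eta$ and $\Delta=n/L^{12}$, so that $\Delta^2/n=L\Gamma$. Given $\U_u$, each remaining coordinate lies in $\U_p$ independently with probability $\eta/(1-u)$. Apply bounded differences and a union bound over $\mathfrak F_u$, whose size is bounded by Lemma~\ref{lem:count}. Except with negligible probability, all $\F\in\mathfrak F_u$ satisfy
\begin{equation}\label{eq:fresh}
 |\F\cap(\U_p\setminus\U_u)|\leq\frac{\eta}{1-u}|\F\setminus\U_u|+\Delta.
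\end{equation}

Whenever the conclusion of the lemma fails, select a violating flat $\F$ by a rule that depends only on $\U_p$. Put $x=|\F\cap\U_p|/p$, so that $r(\F)\leq\rho x$. Given $\U_p$, the variable $|\F\cap\U_u|$ is binomial with mean $ux$. Thus, except with negligible probability,
\begin{equation}\label{eq:thin}
 \bigl||\F\cap\U_u|-ux\bigr|\leq\Gamma.
\end{equation}

It suffices to show that a violating flat cannot exist when both \eqref{eq:fresh} and \eqref{eq:thin} hold. By \eqref{eq:thin}, we have $r(\F)\leq(\rho/u)|\F\cap\U_u|+\Gamma$, that is, $\F\in\mathfrak F_u$. Then \eqref{eq:fresh} and \eqref{eq:thin} give
\[
 \eta x-\Gamma\leq\frac{\eta}{1-u}\bigl(|\F|-ux+\Gamma\bigr)+\Delta.
\]
Multiplying by $(1-u)/\eta$ and using $\Gamma\leq\Delta$, we find $x\leq|\F|+3\Delta/\eta$. Therefore,
\[
 r(\F)-\rho|\F|\leq\frac{3\Delta}\eta\leq\frac{3n\ln n}{L^{12}}<\frac n{L^{11}},
\]
which contradicts Lemma~\ref{lem:margin}.
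\end{IEEEproof}

\subsection{Sets Containing Almost All Survivors}

As in~\cite{PSZ}, the generalized Hamming weights allow us to remove a small rank deficit with a few more random coordinates. We need a tail bound strong enough to permit arbitrary deletions afterwards.

\begin{lemma}\label{lem:large}
Let $\rho+2\eta\leq p\leq1-1/n$. Except with negligible probability, every $\set Y\subseteq\Nat n$ with $|\set Y|\leq n/L^3$ satisfies $r(\U_p\setminus\set Y)\geq k-\delta|\set Y|$.
\end{lemma}
\begin{IEEEproof}
Call $k-r(\set A)$ the \emph{deficit} of $\set A$, and let $Z_u$ be the deficit of $\U_u$. By \eqref{eq:area} and Lemma~\ref{lem:exit}, $\E Z_{\rho+\eta}\leq\xi n\leq n/(2L)$. Hence, $Z_{\rho+\eta}\leq n/L$ except with probability $e^{-n/(2L^2)}$.

Fix an integer $1\leq s\leq n/L$. If a set has deficit $z$ with $1\leq z\leq n/L$, then by \eqref{eq:GHW} at least $z\ln^3n$ coordinates lie outside its closure. Add one uniformly random coordinate of $\Nat n$, and let $z'$ be the new deficit. Since $\binom zs-\binom{z-1}s=\frac sz\binom zs$,
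\[
 \E\binom{z'}s\leq\Bigl(1-\frac{s\ln^3n}n\Bigr)\binom zs.
\]
This also holds for $z=0$. Starting from $\U_{\rho+\eta}$, make an independent Poisson number of such additions, with mean $\eta n$. The resulting set is $u$-biased for some $u\leq\rho+2\eta\leq p$. The additions multiply the binomial moment by at most $e^{-s\eta\ln^3n}\leq e^{-s\ln^2n}$. By Markov's inequality and monotonicity,
\begin{equation}\label{eq:tail}
 \Pr(Z_p\geq s)\leq e^{-n/(2L^2)}+n^se^{-s\ln^2n}.
\end{equation}

Let $|\set Y|=y\leq n/L^3$ and $s=\lfloor\delta y\rfloor+1$. The event that $\U_p\setminus\set Y$ has deficit at least $s$ is independent of the event $\U_p\cap\set Y=\emptyset$. The latter has probability at least $n^{-y}$, and together they imply $Z_p\geq s$. There are at most $n^y$ sets of size $y$, and $y<s/\delta$. By \eqref{eq:tail}, the probability that one of them violates the lemma is at most
\[
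 n^{2y}e^{-n/(2L^2)}+n^{(1+2/\delta)s}e^{-s\ln^2n}.
\]
This is negligible because $2y\ln n\leq n/(4L^2)$. Summing over $y\geq0$ finishes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
The set $\set S_n$ is good by \eqref{eq:full}. Every other $N$ in the stated range satisfies $k+4\eta n\leq N<n$. Put $p=N/n$, so that $\rho/p=k/N$. The most likely size of $\U_p$ is $N$, so $\Pr(|\U_p|=N)\geq1/(n+1)$. Given this size, $\U_p$ has the law of $\set S_N$. Hence, except with negligible probability, the conclusions of Lemmas~\ref{lem:middle} and~\ref{lem:large} hold with $\set S_N$ in place of $\U_p$. Assuming that they do, we verify \eqref{eq:dense} for each $\T\subseteq\set S_N$.

If $|\T|\leq n/L$, use \eqref{eq:small} and $k/N\leq1-4\eta\leq1-\ln^{-3}n$.

If $N-|\T|\leq n/L^3$, then Lemma~\ref{lem:large} and $\delta\leq k/N$ give
\[
 r(\T)\geq k-\frac kN(N-|\T|)=\frac kN|\T|.
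\]

In the remaining case, suppose that $r(\T)<k|\T|/N$, and let $\F=\cl(\T)$. By \eqref{eq:full}, we have $r(\F)\geq\delta n/L$. Also, $r(\F)<k-\delta n/L^3$. Thus, $\F$ satisfies \eqref{eq:mid}, while $r(\F)<(k/N)|\F\cap\set S_N|$. This contradicts Lemma~\ref{lem:middle}.

By Lemma~\ref{lem:good}, $\set S_N$ is good except with negligible probability. A union bound over $N$ proves the first assertion, and the second follows from \eqref{eq:cap}.
\end{IEEEproof}

\section{Codes That Keep the MDS-PIR Capacity}

Theorem~\ref{thm:main} reaches $N=(1+o(1))k$ whenever \eqref{eq:GHW} holds with $L=n^{o(1)}$. Taking $L=n\ln^3n/\min\{d_1^{\C},d_1^{\C^\perp}\}$ gives a first class of codes.

\begin{corollary}
Consider a sequence of doubly transitive codes of growing length, with rates bounded away from $0$ and $1$. Suppose that their minimum distances and dual distances are $n^{1-o(1)}$. Then there is a sequence $\epsilon_n\to0$ such that, with probability tending to $1$, all $\set S_N$ with $N\geq(1+\epsilon_n)k$ are good.
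\end{corollary}

Constant-rate RM codes have minimum distance only $n^{1/2+o(1)}$, so they require the full strength of the theorem. Let $\set R_q(v,m)$ consist of the evaluations on $\GF(q)^m$ of the polynomials of total degree at most $v$. It is the zero code for $v<0$. It is doubly transitive under the affine group, and its dual is $\set R_q((q-1)m-v-1,m)$~\cite{DGM}. Its generalized Hamming weights are known exactly~\cite{Wei,HP}, but the following direct estimate is more convenient here.

\begin{lemma}\label{lem:RM}
Let $x>0$ and $t=(q-1)(x/2+qx^2/8)/\ln q$. A subcode $\set D$ of $\set R_q(v,m)$ with support size $w$ satisfies
\[
 \dim\set D\leq e^{x(v-(q-1)m)}\,w^{1+t}.
\]
\end{lemma}
\begin{IEEEproof}
We use induction on $m$, for all integers $v$. The case $m=0$ is immediate. Split $\GF(q)^m$ into the slices $X_m=a_i$, $0\leq i<q$. Order them so that the numbers $w_i$ of support points in the slices satisfy $w_0\geq\cdots\geq w_{q-1}$.

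Represent codewords by polynomials of degree less than $q$ in each variable. If such a polynomial vanishes on all slices with index greater than $i$, it is divisible by $\prod_{l>i}(X_m-a_l)$. Its restriction to slice $i$ then lies in $\set R_q(v-q+1+i,m-1)$. Filtering $\set D$ by these vanishing conditions and applying the induction hypothesis, we obtain
\[
 \dim\set D\leq e^{x(v-(q-1)m)}\sum_{i=0}^{q-1}e^{xi}w_i^{1+t}.
\]
We claim that the sum is at most $w^{1+t}$. It is convex in $(w_0,\ldots,w_{q-1})$, so it suffices to check the vertices of the simplex of nonincreasing nonnegative vectors with sum $w$. At a vertex, the first $j$ entries equal $w/j$ and the others vanish, for some $j\in\Nat q$. There the claim follows from
\[
 \frac1j\sum_{i=0}^{j-1}e^{xi}\leq e^{(j-1)(x/2+qx^2/8)}=q^{t\frac{j-1}{q-1}}\leq j^t,
\]
where we used Hoeffding's lemma and then the concavity of the logarithm.
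\end{IEEEproof}

\begin{corollary}\label{cor:RM}
Fix $q$ and $\delta\in(0,1/2]$. There is a constant $K'$ such that the following holds for all sufficiently large $m$. Let $\C=\set R_q(v,m)$ have length $n=q^m$ and rate $k/n\in[\delta,1-\delta]$. With probability at least $1-1/n$, for all
\[
 k+K'n\sqrt{\frac{\ln m}m}\leq N\leq n,
\]
the set $\set S_N$ is good and the PIR capacity of the surviving system is $\mathsf C_f^{[N,k]}$ for every $f$.
\end{corollary}
\begin{IEEEproof}
The rate of $\C$ is the probability that a sum of $m$ independent uniform elements of $\{0,\ldots,q-1\}$ is at most $v$. As the rate is at most $1-\delta$, Chebyshev's inequality gives $v\leq(q-1)m/2+q\sqrt{m/\delta}$.

Put $x=\sqrt{\ln m/m}$ and $\ell=(q^2+10)\sqrt{m\ln m}$, and note that $t\geq x/2$ in Lemma~\ref{lem:RM}. For a subcode of dimension $s\geq1$ and support size $w\leq ne^{-\ell}$, that lemma gives
\begin{align*}
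 \ln\frac sw&\leq x\Bigl(v-\frac{(q-1)m}2\Bigr)+\frac{q^2x^2m}8-\frac{x\ell}2\\
 &\leq q\sqrt{\frac{\ln m}\delta}-5\ln m\leq-4\ln m
\end{align*}
for large $m$. Let $L=m^4e^\ell$. If $s\leq n/L$, then $w\geq sm^4$ holds in the case $w>ne^{-\ell}$ as well. Hence,
\begin{equation}\label{eq:RMweights}
 d_s^{\C}\geq sm^4\geq s\ln^3n,\qquad1\leq s\leq n/L.
\end{equation}
The dual is also an RM code of rate at most $1-\delta$, so it obeys the same bound. Theorem~\ref{thm:main} now applies with $\ln L/\ln n=O(\sqrt{\ln m/m})$.
\end{IEEEproof}

By transitivity, the probability in Corollary~\ref{cor:RM} is unchanged if we condition on the origin being the first node to fail. The corollary therefore also covers the cyclic RM codes of length $q^m-1$.

When $N=bk$ for an integer $b$, condition \eqref{eq:dense} and Edmonds' theorem give a partition of $\set S_N$ into $b$ information sets. For instance, for RM codes over a fixed field with rate in $[\delta,1/2-\delta]$, a uniformly random set of exactly $2k$ points splits, with high probability, into two interpolation sets for the polynomial functions of degree at most $v$.

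Finally, \eqref{eq:RMweights} shows that the direct sum in Example~\ref{ex:sum}, formed from a code in Corollary~\ref{cor:RM}, satisfies \eqref{eq:GHW} with $2L$ in place of $L$. Thus, double transitivity in Theorem~\ref{thm:main} cannot be replaced by the automorphism condition of~\cite{LKRG}. Randomness of the failures is also necessary, since erasing the support of one minimum-weight RM codeword already loses data.

\section{Conclusion}

We showed that constant-rate RM codes over a fixed field remain exactly MDS-PIR capacity-achieving, with high probability, under random node failures down to $(1+o(1))k$ survivors. Throughout this range, they have the same PIR capacity for noncolluding nodes as an MDS code with the same parameters and the same failures. We have not determined the true order of the $o(1)$ term. We also leave open whether \eqref{eq:GHW} can be dropped for doubly transitive codes. Extended primitive BCH codes of constant rate are a natural test case, since we have not established the dual half of \eqref{eq:GHW} for them.

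\end{document}
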